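# The Worst-Case Probability of Exact Recovery via Orthogonal Matching Pursuit with Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen and Yu bounded from below the probability that orthogonal matching pursuit (OMP) recovers a $K$-sparse signal $x$ in $K$ iterations. Their argument uses the ratios $\|x_S\|_1^2/\|x_S\|_2^2$, the smallest singular value of the columns on the support, and the Gaussian distribution of the other columns. This paper asks what the best guarantee based on this information is. For every signal, we give two-sided bounds on the worst-case recovery probability and a sharp measurement threshold. The threshold is determined by the $\ell_1/\ell_2$ ratios of disjoint subvectors, and we evaluate it for flat, geometrically decaying and Gaussian signals. For the class of all $K$-sparse signals, we find the worst-case probability exactly. For the class with all ratios at most $\varphi$, we find the worst-case failure probability up to an absolute constant, over an explicit range of parameters.

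## 1. Introduction

Sparse activity detection and related problems require a signal $x\in\mathbb R^n$ to be reconstructed from
$$y=Ax,\qquad A\in\mathbb R^{m\times n}.\tag{1}$$
Let $\Omega$ be the support of $x$, with $|\Omega|=K\le m$ and $N=n-K\ge1$. Columns indexed by $\Omega$ are called *active*. A standard method for this problem is OMP [3].

> **Algorithm 1 (OMP).** Start with the residual $r=y$. In each iteration, select the index maximizing $|\langle A_i,r\rangle|$, taking the smallest in case of a tie. Then replace $r$ by the component of $y$ orthogonal to all selected columns. Output the least-squares fit on these columns.

Let $\mathbb S$ be the event that $K$ iterations return $x$. For i.i.d. $\mathcal N(0,1/m)$ matrices, Tropp and Gilbert [4] showed that about $4K\ln n$ measurements make $\mathbb S$ likely. Fletcher and Rangan [5] reduced this asymptotically to $2K\ln N$, under a growth restriction on the dynamic range of $x$. Decay of the nonzero entries is known to help under restricted isometry and coherence assumptions [6, 7, 8].

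Wen and Yu [1], and then Wen, Zhang and Yu [2], described prior information by a nondecreasing function $0<\phi(t)\le t$ such that
$$\rho(S):=\frac{\|x_S\|_1^2}{\|x_S\|_2^2}\le\phi(|S|)\qquad\text{for all nonempty }S\subseteq\Omega.\tag{2}$$
Their proof uses only one property of the active columns, namely $\sigma_{\min}(A_\Omega)\ge\eta$. With $\lambda=\eta\sqrt m$ and $Q$ the standard Gaussian tail, it gives
$$\mathbb P(\mathbb S)\ge\prod_{k=1}^K\Big(1-2Q\big(\lambda/\sqrt{\phi(k)}\big)\Big)^N.\tag{3}$$
The published statement also bounds $Q$ and accounts for the probability that $\sigma_{\min}(A_\Omega)<\eta$.

It is not evident that $\rho$ is the right measure of the signal. It enters (3) through Hölder's inequality, and for orthogonal active columns the relevant quantity is the smaller ratio $\|x_S\|_2^2/\|x_S\|_\infty^2$. For a long geometric sequence with ratio $1.1$, the two are about $21$ and $5.8$. Nor is it evident that each iteration should contribute its own factor.

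We therefore ask for the best guarantee that the hypotheses of (3) allow. Keep the inactive columns i.i.d. $\mathcal N(0,I/m)$, let $A_\Omega$ be deterministic, and define
$$P_*(x)=\inf\{\mathbb P(\mathbb S):\ \sigma_{\min}(A_\Omega)\ge\eta\}.$$
As far as we know, this quantity has not been studied. The converses in [7, 9] concern coherence conditions, and the semi-random model of [10] has adversarial rows.

We show that the ratios $\rho(S)$ determine the threshold of $P_*(x)$ for every signal, including its constant. We also find the sharp replacement for the product (3) when $\phi(t)=t$ and when $\phi$ is capped at a constant.

## 2. Main Results

Throughout, $B$ is a standard Brownian motion, and $c,C$ are positive absolute constants. Put
$$\Phi=\max_S\rho(S),\qquad \Pi(\lambda)=\max_{S_1,\dots,S_J}\ \sum_{b=1}^J2Q\big(\lambda/\sqrt{\rho(S_b)}\big).$$
The second maximum is over all families of disjoint nonempty subsets of $\Omega$, of any size $J$.

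**Theorem 1.** *Let $0<\epsilon<1$ and $M=1+\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$. For every $x$,*
$$1-2MN\,\Pi\big((1-\epsilon)^2\lambda\big)\ \le\ P_*(x)\ \le\ e^{-N\Pi(\lambda)}.$$

The factor $M$ depends on neither the dimensions nor the signal, so the theorem gives a uniform threshold. For $N\ge3$, define
$$\Theta(x)=\max_{S_1,\dots,S_J}\ 2\ln(JN)\,\min_b\rho(S_b),$$
where the maximum is over the same families.

**Corollary 1.** *For $0<\delta<1$ there are $c_\delta,C_\delta>0$, depending only on $\delta$, such that*

- *if $\eta^2m\ge(1+\delta)\Theta(x)$, then $P_*(x)\ge1-C_\delta N^{-\delta/2}$;*
- *if $\eta^2m\le(1-\delta)\Theta(x)$, then $P_*(x)\le\exp(-c_\delta N^{\delta/2})$.*

*Moreover,*
$$2\Phi\ln N\le\Theta(x)\le2\Phi\ln(NK/\Phi).\tag{4}$$

We next evaluate the threshold for the three classes considered in [1]. A signal is *flat* if its nonzero entries have equal magnitudes. It is *$\alpha$-strongly-decaying* if consecutive sorted nonzero magnitudes have ratio at least $\alpha>1$.

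**Corollary 2.**

1. *For flat signals, $\Theta=2K\ln N$.*
2. *For $\alpha$-strongly-decaying signals, $\Theta\le2\frac{\alpha+1}{\alpha-1}\ln(KN)$. If the magnitudes are geometric with fixed ratio $\alpha$, the two sides are asymptotically equal as $K\to\infty$.*
3. *For i.i.d. centered Gaussian nonzero entries, $\Phi/K\to\gamma$ and $\Theta/(K\ln N)\to2\gamma$ in probability as $K,N\to\infty$, where*
$$\gamma=\max_{u>0}\mathbb E\big(2u|g|-u^2g^2\big)_+\approx0.648,\qquad g\sim\mathcal N(0,1).$$

Thus the factor $K$ that a union bound over iterations puts inside the logarithm is necessary for geometric signals. It is unnecessary for the other two classes.

Part 3 also identifies the least value of $\phi(K)$ allowed by (2) for Gaussian signals. The value $0.8K$ was proposed from simulations in [1], and $0.95K$ was proved in [2].

The converse in Theorem 1 uses long columns. The next result shows that, in the main cases, this is not essential.

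**Theorem 2.** *Let $0<\eta<1$, $\kappa=\eta^2/(1-\eta^2)$ and $\Phi>\max\{6,8\kappa\}$. There is an $A_\Omega$ with unit-norm columns and $\sigma_{\min}(A_\Omega)\ge\eta$ such that*
$$\mathbb P(\mathbb S)\le\Big(1-2Q\big(\lambda/\sqrt{\Phi-8\kappa}\big)\Big)^N.$$

By (4), requiring unit norms leaves the threshold unchanged whenever $\eta<1$ is fixed, $\Phi\to\infty$ and $\ln(K/\Phi)=o(\ln N)$. This covers flat and Gaussian signals.

We now turn from individual signals to the classes defined by (2).

**Theorem 3.** *Let $x$ satisfy (2), and choose integers $1=k_1<\dots<k_{J+1}=K+1$. Then*
$$P_*(x)\ge\prod_{b=1}^J\mathbb P\Big(\max_{0\le i<k_{b+1}-k_b}\big|B(\phi(k_b)+i)\big|\le\lambda\Big)^N,\tag{5}$$
*where $i$ ranges over integers. In particular, whenever $\sigma_{\min}(A_\Omega)\ge\eta$,*
$$\mathbb P(\mathbb S)\ge\mathbb P\Big(\max_{k=1,\dots,K}|B(k)|\le\lambda\Big)^N.\tag{6}$$
*Equality holds in (6) if and only if $A_\Omega^\top A_\Omega=\eta^2I$ and $x$ is flat.*

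The choice $k_b=b$ in (5) recovers (3). The choice $J=1$ gives (6), which is the exact worst case over all $K$-sparse signals, for all $m,n,K$ and $\eta$.

Finally, consider $\phi(t)=\min\{t,\varphi\}$, that is, the class of signals with $\Phi\le\varphi$.

**Theorem 4.** *Let $1\le\varphi\le K$, and let $P_\varphi$ be the infimum of $P_*(x)$ over signals with $K$ nonzero entries and $\Phi\le\varphi$. Put*
$$\mathcal E=\frac{NK}{\varphi}\,e^{-\lambda^2/(2\varphi)}.$$
*Then $P_\varphi\ge1-C\mathcal E$. If $\max\{2,\lambda\}\le\varphi\le K/3$, then also $P_\varphi\le e^{-c\mathcal E}$.*

In the latter range, the worst failure probability has order $\min\{1,\mathcal E\}$. For $\lambda\ge\sqrt\varphi$, the corresponding quantity in (3) exceeds $\mathcal E$ by a factor of order $\varphi^{3/2}/\lambda\ge\sqrt\varphi$.

The lower bounds also apply to the fully random matrices of [1].

**Corollary 3.** *Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $0<\zeta<1$. Then $\mathbb P(\mathbb S)\ge1-\zeta$ provided that*
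$$\sqrt m\ge\sqrt K+\sqrt{2\ln\frac2\zeta}+\sqrt{2\min\Big\{K\ln\frac{4N}\zeta,\ \Phi\ln\frac{CNK}{\Phi\zeta}\Big\}}.$$

This is a finite-sample form of the $2K\ln N$ guarantee of [5], with no restriction on dynamic range. For Gaussian signals it shows that $1.3K\ln N$ measurements suffice as $K,N\to\infty$. The corresponding result in [2] has constant $1.9$ and assumes $K=O(\sqrt{\ln n})$. Our converses concern the worst active columns, and we do not claim that they hold for i.i.d. matrices.

## 3. Proofs

Dividing $A$ by $\eta$ does not change the selections. We therefore assume that $\sigma_{\min}(A_\Omega)\ge1$ and that each inactive column is distributed as $g/\lambda$, with $g\sim\mathcal N(0,I)$.

For $z\ge0$, we use that $2Q(z)\le e^{-z^2/2}$, that $e^{z^2/2}Q(z)$ is decreasing, and that $Q(z)\asymp e^{-z^2/2}/(1+z)$. We also use the reflection bound
$$\mathbb P\Big(\sup_{u\le v}|B(u)|>a\Big)\le4Q(a/\sqrt v).\tag{7}$$

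Maximizing a quadratic in $u$ gives
$$\rho(S)=\max_{u>0}\sum_{i\in S}\big(2u|x_i|-u^2x_i^2\big),\qquad \Phi=\max_{u>0}\sum_{i\in\Omega}\big(2u|x_i|-u^2x_i^2\big)_+.\tag{8}$$
Each summand is at most $1$, so adding an index to $S$ increases $\rho(S)$ by at most $1$.

### 3.1. Useful lemmas

Following [4], run OMP on the active columns alone. Label them in reverse order of selection, so that $[j]=\{1,\dots,j\}$ is the unselected set when $j$ iterations remain. Let $r_j$ be the residual at that time, with $r_0=0$. Put
$$v_j=\|r_j\|_2^2,\qquad c_j=\max_{i\le j}|\langle A_i,r_j\rangle|,\qquad L_j=\|x_{[j]}\|_1,\qquad T_j=\|x_{[j]}\|_2^2,$$
and
$$Y_j=\langle g,r_j\rangle/c_j,\qquad V_j=\operatorname{Var}Y_j=v_j/c_j^2.$$

In the next lemma, the Brownian representation is from [5] and (b) is the estimate behind [1, 2]. Part (c) is a greedy-gain inequality of the type used in [12].

**Lemma 1.** *For $0\le i<j\le K$:*

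*(a) $\mathbb P(\mathbb S)=q^N$, where $q=\mathbb P(\max_j|Y_j|\le\lambda)$, and $(Y_j)$ has the law of $(B(v_j)/c_j)$.*

*(b) $T_j\le v_j\le c_jL_j$. Hence $V_j\le L_j^2/v_j\le\rho([j])$.*

*(c) $0<v_j-v_i\le(j-i)c_j^2$.*

*(d) $v_j-v_i\le c_j\big(L_j-L_i+\sqrt{(j-i)(v_i-T_i)}\big)$.*

*Proof.* The residuals are projections of $y$ on nested subspaces, so $\langle r_i,r_j\rangle=v_i$. Write $r_j=A_\Omega d^j$, where $d^j$ agrees with $x$ on $[j]$. Then $T_j\le\|d^j\|_2^2\le v_j$. Since $r_j\perp A_l$ for $l>j$,
$$v_j-v_i=\langle r_j,r_j-r_i\rangle=\sum_{l=i+1}^j\langle r_j,A_l\rangle(x_l-d^i_l).$$
The triangle inequality and $\sum_{l>i}(d^i_l)^2\le v_i-T_i$ give (d). Its case $i=0$ completes (b), and shows that $c_j>0$.

The same sum is at most
$$c_j\sqrt{j-i}\,\|d^j-d^i\|_2\le c_j\sqrt{(j-i)(v_j-v_i)}.$$
Also $r_j\ne r_{j-1}$, because only the latter is orthogonal to $A_j$. This proves (c).

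Up to a null event, OMP succeeds exactly when every inactive column has absolute correlation below $c_j$ with $r_j$, for all $j$. The inactive columns are independent, and the variables $\langle g,r_j\rangle$ have covariances $\min\{v_i,v_j\}$. This proves (a). ∎

A *Gaussian chain* is a sequence $Y_0=0$, $Y_j=a_jY_{j-1}+s_jg_j$, with $a_j\ge0$, $s_j>0$ and independent standard Gaussian $g_j$. Write $D_Y(i,j)=\operatorname{Var}(Y_j\mid Y_i)$ for $i\le j$.

The sequence in Lemma 1 is such a chain. It has $a_j=c_{j-1}/c_j$ for $j\ge2$, and we take $a_1=1$. By (b) and (c),
$$D_Y(i,j)=(v_j-v_i)/c_j^2\le\min\{j-i,\ \rho([j])\}.\tag{9}$$

The following comparison requires no ordering of covariance matrices. Its proof uses Birnbaum's peakedness order [13].

**Lemma 2.** *Let $Y,Z$ be Gaussian chains, with all coefficients $a_j$ of $Y$ positive. If $D_Y(i,j)\le D_Z(i,j)$ for all $0\le i<j\le K$, then*
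$$\mathbb P\big(\max_j|Y_j|\le\lambda\big)\ge\mathbb P\big(\max_j|Z_j|\le\lambda\big).$$
*If $Z_j=B(j)$, equality holds only when $Y$ and $Z$ have the same law.*

*Proof.* For finite symmetric measures on $\mathbb R$, write $\mu\succeq\nu$ if $\mu[-a,a]\ge\nu[-a,a]$ for all $a>0$. Let $t\cdot\mu$ be the image of $\mu$ under multiplication by $t$, and let $G_v\mu=\mu*\mathcal N(0,v)$. We use two facts.

First, both operations preserve $\succeq$. For $G_v$, this holds because $\mathbb P(|u+\sqrt v\,g_1|\le a)$ is even in $u$ and nonincreasing in $|u|$.

Second, if $\nu\ne0$ is symmetric unimodal, then $G_v\nu[-a,a]$ strictly decreases in $v$. Indeed, by the heat equation its derivative is $f'(a)<0$, where $f$ is the density of $G_v\nu$. Symmetric unimodality is preserved by both operations and by restriction to $[-\lambda,\lambda]$.

Let $\mu_j$ be the law of $Y_j$ restricted to the event $\{|Y_i|\le\lambda,\ i\le j\}$, without normalization. Define $\mu_j^-$ in the same way, with constraints only for $i<j$. Let $\nu_j,\nu_j^-,\tilde a_j,\tilde s_j$ be the corresponding objects for $Z$. For $t\ge0$, put
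$$w_j(t)=\max_{0\le i\le j}\big[D_Y(i,j)-t^2D_Z(i,j)\big]\ge0.$$
The hypothesis gives $w_j(1)=0$. We prove by induction that
$$\mu_j\succeq G_{w_j(t)}(t\cdot\nu_j)\qquad\text{for every }t\ge0.\tag{10}$$

This is clear for $j=0$. For $j\ge1$, set $t'=t\tilde a_j/a_j$. The identity $D_Y(i,j)=a_j^2D_Y(i,j-1)+s_j^2$ and its analogue for $Z$ give
$$s_j^2+a_j^2w_{j-1}(t')\le t^2\tilde s_j^2+w_j(t).$$
The induction hypothesis at $t'$ and the two facts now yield
$$\mu_j^-\ \succeq\ G_{s_j^2+a_j^2w_{j-1}(t')}\big(t\tilde a_j\cdot\nu_{j-1}\big)\ \succeq\ G_{w_j(t)}(t\cdot\nu_j^-).\tag{11}$$
Taking $t=1$ and the interval $[-\lambda,\lambda]$ gives $\mu_j(\mathbb R)\ge\nu_j(\mathbb R)$.

Now let $t$ be arbitrary. On $[-a,a]$ with $a\le\lambda$, (10) follows from (11), because $\mu_j=\mu_j^-$ there and $\nu_j\le\nu_j^-$. For $a>\lambda$, it follows from $\mu_j[-a,a]=\mu_j(\mathbb R)\ge\nu_j(\mathbb R)$. This completes the induction, and $\mu_K(\mathbb R)\ge\nu_K(\mathbb R)$ is the claimed inequality.

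For the equality case, suppose that $Z_j=B(j)$ and that $\mu_j(\mathbb R)=\nu_j(\mathbb R)$ for some $j\ge2$. At $t=1$, both comparisons in (11) are equalities on $[-\lambda,\lambda]$. The function $\mathbb P(|a_ju+s_jg_j|\le\lambda)$ strictly decreases in $|u|$, so the first equality forces
$$\mu_{j-1}=G_{w_{j-1}(t')}(t'\cdot\nu_{j-1}).$$
Both $\mu_{j-1}$ and $\nu_{j-1}$ have support $[-\lambda,\lambda]$. Hence $w_{j-1}(t')=0$ and $t'=1$, which gives $a_j=1$ and $\mu_{j-1}=\nu_{j-1}$. The second equality then forces $s_j=1$. We descend in this way from $j=K$. At $j=1$, equality of masses gives $s_1=1$ directly. ∎

The last lemma supplies converses. It shows that a group of active columns can act as one column whose correlation is divided by $\sqrt{\rho(S)}$.

**Lemma 3.** *Let $S_1,\dots,S_J$ partition $\Omega$, let $\bar x_b=\|x_{S_b}\|_2$, and let $\bar A\in\mathbb R^{J\times J}$ satisfy $\sigma_{\min}(\bar A)>1$. Run OMP on $\bar A\bar x$ with the weighted score $|\langle\bar A_b,r\rangle|/\sqrt{\rho(S_b)}$. Suppose that each iteration $l$ has a unique winner, with score $\bar c_l$, and starts from the residual $\bar r_l$. Then*
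$$P_*(x)\le\mathbb P\big(|\langle g,\bar r_l\rangle|\le\lambda\bar c_l\text{ for }l=1,\dots,J\big)^N.$$

*Proof.* Write $\mathbb R^K=\mathbb R^J\oplus E_1\oplus\dots\oplus E_J\subseteq\mathbb R^m$, where $E_b$ is a copy of $x_{S_b}^\perp\subset\mathbb R^{S_b}$. Let $\pi_b:\mathbb R^{S_b}\to E_b$ be the orthogonal projection, and put $z_b=\operatorname{sign}(x_{S_b})/\sqrt{\rho(S_b)}$. For large $\Lambda$, define
$$A_{S_b}u=\langle z_b,u\rangle\bar A_b+\Lambda\pi_bu.$$
Then $A_{S_b}x_{S_b}=\bar x_b\bar A_b$, and the columns of $A_{S_b}$ span $\mathbb R\bar A_b\oplus E_b$.

For $u\in\mathbb R^\Omega$, write $u_{S_b}=\alpha_bx_{S_b}/\bar x_b+u_b'$ with $u_b'\perp x_{S_b}$. Then
$$\|A_\Omega u\|_2^2\ge\sum_b\Big[\sigma_{\min}(\bar A)^2\big(\alpha_b+\langle z_b,u_b'\rangle\big)^2+\Lambda^2\|u_b'\|_2^2\Big].$$
Since $\sigma_{\min}(\bar A)>1$, this is at least $\|u\|_2^2$ for all $u$ once $\Lambda$ is large.

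Suppose OMP on $A_\Omega$ has selected exactly the groups chosen in the first $l-1$ weighted iterations. Its residual is then $\bar r_l$, and each remaining column has absolute correlation equal to the score of its group. So the largest correlation is $\bar c_l$, and OMP enters the winning group $S_b$.

We check that it finishes this group before entering another. The vectors $\pi_be_i$, for $i$ in a proper subset of $S_b$, are linearly independent. Hence, while the group is unfinished, the span of its selected columns tends to a subspace of $E_b$ as $\Lambda\to\infty$. The residual $r$ therefore tends to $\bar r_l$.

For an untouched group $S_{b'}$ we have $r\perp E_{b'}$, so its absolute correlations equal $|\langle\bar A_{b'},r\rangle|/\sqrt{\rho(S_{b'})}$. In the current group,
$$\max_{i\in S_b}|\langle A_i,r\rangle|\ge\frac{|\langle A_{S_b}x_{S_b},r\rangle|}{\|x_{S_b}\|_1}=\frac{|\langle\bar A_b,r\rangle|}{\sqrt{\rho(S_b)}}.$$
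Since the winner was unique, $S_b$ keeps winning when $\Lambda$ is large.

Thus every pair $(\bar r_l,\bar c_l)$ occurs among the pairs $(r_j,c_j)$, and Lemma 1(a) applies. ∎

### 3.2. Proof of Theorem 1

*Upper bound.* Complete a family attaining $\Pi(\lambda)$ to a partition of $\Omega$. Apply Lemma 3 with $\bar A=\operatorname{diag}(s_b)$, where the $s_b>1$ are chosen so that the scores $s_b^2\bar x_b/\sqrt{\rho(S_b)}$ are distinct.

When group $b$ wins, $\langle g,\bar r_l\rangle/\bar c_l$ equals $\sqrt{\rho(S_b)}\,g_b/s_b$ plus terms involving only groups selected later. Shifting a centered Gaussian does not increase the probability of a symmetric interval. Integrating the $g_b$ in order of selection therefore gives
$$P_*(x)\le\prod_b\Big(1-2Q\big(s_b\lambda/\sqrt{\rho(S_b)}\big)\Big)^N.$$
Let $s_b\downarrow1$ and use $1-p\le e^{-p}$.

*Lower bound.* Fix $A_\Omega$. For $i\in\mathbb Z$, let cell $i$ consist of the indices $j$ with
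$$(1-\epsilon)^{-i}\le L_j<(1-\epsilon)^{-i-1}.$$
If it is nonempty, let $j_i$ be its smallest index. By Lemma 1(b), every $j$ in this cell satisfies
$$\frac{|B(v_j)|}{c_j}\le L_j\frac{|B(v_j)|}{v_j}\le\frac{L_{j_i}}{1-\epsilon}\sup_{v\ge T_{j_i}}\frac{|B(v)|}{v}.$$
The process $uB(1/u)$ is again a Brownian motion. So (7) gives
$$1-q\le\sum_i4Q\Big((1-\epsilon)\lambda\big/\sqrt{\rho([j_i])}\Big).\tag{12}$$

Separate the nonempty cells according to $i$ modulo $M$. Within one class, let $i'$ be the cell preceding $i$ and put $S_i=[j_i]\setminus[j_{i'}]$. For the first cell of the class, put $S_i=[j_i]$. These sets are disjoint, and
$$L_{j_{i'}}\le(1-\epsilon)^{M-1}L_{j_i}\le\epsilon L_{j_i}.$$
Since also $\|x_{S_i}\|_2^2\le T_{j_i}$, we get $\rho(S_i)\ge(1-\epsilon)^2\rho([j_i])$. Each of the $M$ classes therefore contributes at most $2\Pi((1-\epsilon)^2\lambda)$ to (12). Finally, $q^N\ge1-N(1-q)$. ∎

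### 3.3. Proof of Theorem 2

In our normalization, we need a Gram matrix $W\succeq I$ with diagonal entries $\eta^{-2}=1+1/\kappa$. Here $\succeq$ is the positive semidefinite order.

Let $S$ attain $\Phi$. Put $T=\|x_S\|_2^2$ and $\theta=T/\|x_S\|_1$, so that $T=\Phi\theta^2$. Applying (8) at $u=1/\theta$ shows that $|x_i|\le2\theta$ on $S$ and $|x_i|\ge2\theta$ on $\Omega\setminus S$. Set
$$\epsilon=8\kappa/\Phi<1,\qquad w=(1+\epsilon)\theta\operatorname{sign}(x_S)-x_S.$$
Then $\langle w,x_S\rangle=\epsilon T$ and $|w_i|\le2\theta$. Consequently
$$d_i:=\frac1\kappa-\frac{w_i^2}{\epsilon T}\in\Big[\frac1{2\kappa},\frac1\kappa\Big].$$

The numbers $|x_i|\sqrt{d_i}$, $i\in S$, are at most $2\theta/\sqrt\kappa$, and their sum is at least $\Phi\theta/\sqrt{2\kappa}$. Since $\Phi>6$, none exceeds half the sum, so they are the side lengths of a closed polygon. Thus there are $z_i\in\mathbb R^2$ with $\|z_i\|_2^2=d_i$ and $\sum_{i\in S}x_iz_i=0$. Take
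$$W=W_S\oplus\eta^{-2}I,\qquad W_S=I+\frac{ww^\top}{\epsilon T}+\big(\langle z_i,z_j\rangle\big)_{i,j\in S}.$$
This matrix satisfies $W\succeq I$ and has the required diagonal.

We have $W_Sx_S=(1+\epsilon)\theta\operatorname{sign}(x_S)$, whereas the correlations on $\Omega\setminus S$ exceed $2\theta$ in absolute value. So $\Omega\setminus S$ is selected first. At the next iteration,
$$V_{|S|}=\frac{(1+\epsilon)T}{(1+\epsilon)^2\theta^2}=\frac\Phi{1+\epsilon}\ge\Phi-8\kappa.$$
Keeping only this constraint in Lemma 1(a) proves the theorem. ∎

### 3.4. Proof of Theorem 3

Let $B_1,\dots,B_J$ be independent Brownian motions. For $k_b\le j<k_{b+1}$, put $Z_j=B_b(\phi(k_b)+j-k_b)$. This is a Gaussian chain.

If $k_b\le i<j$, then $D_Z(i,j)=j-i$. If $i<k_b$, the remark after (8) gives
$$D_Z(i,j)=\phi(k_b)+j-k_b\ge\rho([j]).$$
Thus (9) and Lemma 2 prove (5). Taking $J=1$ and $\phi(t)=t$ gives (6).

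If $A_\Omega$ is orthonormal and $x$ is flat, then $(Y_j)$ has the law of $(B(j))$, so (6) is an equality.

Conversely, equality and Lemma 2 imply that all $c_j$ are equal and that $v_j-v_{j-1}=c_j^2$. Let $A_\Omega u$, with $u_j=1$, be the component of $A_j$ orthogonal to $A_{j+1},\dots,A_K$. The projection step gives $v_j-v_{j-1}=c_j^2/\|A_\Omega u\|_2^2$. Hence $\|u\|_2\le\|A_\Omega u\|_2=1$, which forces $u=e_j$. The active columns are therefore orthonormal. Then $c_j=|x_j|$, so $x$ is flat. ∎

### 3.5. Proof of Theorem 4

Put $h=\lambda/\sqrt\varphi$.

**Lower bound.** We may assume $h\ge1$, since otherwise $2\mathcal E\ge1$. Divide $[K]$ into at most $17K/\varphi$ intervals, each of diameter at most $\varphi/16$. It suffices to show that, within one interval, some $|Y_j|$ exceeds $\lambda$ with probability at most $Ce^{-h^2/2}$.

The $Y_j$ with $V_j\le\varphi/2$ form a Gaussian chain. By (9), Lemma 2 compares it with $B(\varphi/2+j-j_0)$, where $j_0$ is the first index of the interval. By (7), these indices contribute at most $4Q(h)$.

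Every other index satisfies $h^2\le\lambda^2/V_j<2h^2$. Assign it the integer level $s\ge1$ for which
$$h^2+s-1\le\lambda^2/V_j<h^2+s.$$
Let $i<j$ both have level $s$, and put $\delta=\min\{1,s/h^2\}$ and $\theta=\sqrt{v_i/v_j}$. Then $V_i,V_j\ge\varphi/(1+\delta)$, and Lemma 1(c) gives $1-\theta^2\le1/8$.

By Lemma 1(b), $V_lv_l\le L_l^2\le\varphi T_l\le\varphi v_l$ for every $l$. Hence
$$L_i^2\ge\frac{\varphi v_i}{1+\delta},\qquad v_i-T_i\le\frac{\delta v_i}{1+\delta},\qquad L_j^2\le\varphi v_j,\qquad c_j^2\le\frac{(1+\delta)v_j}\varphi.$$
Substituting into Lemma 1(d) gives
$$1-\theta^2\le\sqrt{1+\delta}-\theta+\sqrt\delta/4.$$
Therefore $\theta(1-\theta)\le\frac34\sqrt\delta$, and
$$\ln(v_j/v_i)\le2(1-\theta)/\theta\le2\sqrt s/h.$$

The indices of level $s$ can thus be split into at most $3h\sqrt s$ sets, on each of which $v_j$ varies by a factor at most $e^{1/h^2}$. By (7), each set contributes at most $4Q(z)$, where
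$$z^2=e^{-1/h^2}(h^2+s-1)\ge\max\{h^2/e,\ h^2+s-3\}.$$
The total is at most $C\sum_{s\ge1}\sqrt s\,e^{-(h^2+s)/2}\le Ce^{-h^2/2}$, as required.

**Upper bound.** We assemble a signal from pieces whose subvectors all have ratio strictly below $\varphi$. Unused positions are filled with one-entry pieces, and the $i$th piece is multiplied by $\tau^i$. As $\tau\downarrow0$, the ratio of any subset tends to that of its part in the first piece it meets. So the assembled signal has $\Phi\le\varphi$ for small $\tau$.

Let $h_0$ be a large absolute constant. If $h\le h_0$, use flat pieces of length $\lceil\varphi\rceil-1\in[\varphi/2,\varphi)$. Then $\Pi(\lambda)\ge2\lfloor K/\varphi\rfloor Q(\sqrt2h_0)$, and Theorem 1 gives the claim. From now on, let $h>h_0$.

*Step 1: one piece of the signal.* Set
$$p=\lceil\varphi/h^2\rceil,\qquad k=\lfloor\varphi\rfloor-5p,\qquad J=\lfloor\sqrt{k/p}\rfloor.$$
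Since $\lambda\le\varphi$, we have $p\le2\varphi/h^2$. Hence
$$k\ge\varphi(1-12/h^2),\qquad h^{-2}\le p/k\le4h^{-2},\qquad h/3\le J\le h.$$

The piece has one group of $k$ ones, $J$ groups of $p$ twos, and $J$ groups of $pJ$ entries equal to a small $\varepsilon>0$. Its length is at most $3\varphi$.

A subset consisting only of entries $\varepsilon$ has ratio at most $pJ^2\le k$. Any other subset contains $k'\le k$ ones and $j\le pJ$ twos. As $\varepsilon\downarrow0$, its ratio tends to
$$k'+\frac{4j^2}{k'+4j}\le k+\frac{4j^2}k\le k+4p<\varphi,$$
where we used that the left side increases with $k'$. So the piece is admissible for small $\varepsilon$.

*Step 2: its matrix.* We apply Lemma 3 to these $2J+1$ groups. Put
$$\beta=1+\frac4J,\qquad\omega=\frac{2p}k\Big(1+\frac9J\Big),\qquad\xi^2=\frac{2p}J,\qquad t_b=1+(b+1)\omega.$$
Note that $\xi^2=k\omega-2p(2\beta-1)$, that $\omega\le3p/k$, and that $t_b<2$ for $b\le J$.

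Let $e_0,e_1,\dots,e_J,f_1,\dots,f_J$ be orthonormal. Assign to the ones, the $b$th group of twos and the $b$th group of small entries, respectively, the columns
$$U=e_0+\frac{\sqrt k\,\omega}\xi\sum_bf_b,\qquad F_b=\sqrt\beta\,e_b-\frac{\sqrt p\,(2\beta-1)}\xi f_b,\qquad H_b=\frac{\sqrt{pJ}\,t_b}\xi f_b.$$

Consider $w=u_0U+\sum_b(u_bF_b+u_b'H_b)$, and let $w_b=\langle w,f_b\rangle$. Then $\|w\|_2^2=u_0^2+\beta\sum_bu_b^2+\sum_bw_b^2$. Solving for $u_b'$ gives
$$(u_b')^2\le\frac3{pJ}\Big(\xi^2w_b^2+k\omega^2u_0^2+p(2\beta-1)^2u_b^2\Big)\le w_b^2+\frac{27p}{kJ}u_0^2+\frac4Ju_b^2.$$
So the squared norm of the coefficient vector is at most $(1+27p/k)\|w\|_2^2$. Multiplying all columns by $\sqrt{1+28p/k}$ makes the smallest singular value exceed $1$.

*Step 3: the weighted run.* We compute before this rescaling and at $\varepsilon=0$, keeping the group weights. All winners will be unique, so the order persists for small $\varepsilon>0$. Put
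$$R_b=\sqrt k\,e_0+\sum_{i=1}^b\big(2\sqrt{p\beta}\,e_i+\xi f_i\big).$$
The initial residual is $R_J$. At residual $R_b$, the score of $U$ is $1+b\omega$. For $i\le b$, the scores of $F_i$ and $H_i$ are $1$ and $t_i$. Thus $H_b$ wins, with score $t_b$.

Removing $f_b$ raises the score of $F_b$ to $2\beta$, while all other scores remain below $2$. So $F_b$ wins next, and the residual becomes $R_{b-1}$. The column $U$ is selected last.

We have $\|R_b\|_2^2=k+bp(4+18/J)\le2k$. Since $pJ^2\le k$, we also have $t_b^2\le1+4pb/k+Cp/k$. After rescaling, the variable $\langle g,\bar r_l\rangle/\bar c_l$ at the iteration that selects $H_b$ therefore has variance
$$\frac{\|R_b\|_2^2}{(1+28p/k)\,t_b^2}\ge k-Cp\ge\varphi(1-C/h^2).$$
Hence there is a $z\ge h$ with $z^2\le h^2+C$ such that this constraint of Lemma 3 fails on the event
$$\mathcal F_b=\{\langle g,R_b\rangle>z\|R_b\|_2\}.$$

*Step 4: the failure probability.* For $b<b'$, the two Gaussian variables have correlation $\theta=\|R_b\|_2/\|R_{b'}\|_2$, and
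$$1-\theta\ge(1-\theta^2)/2\ge(b'-b)/h^2.$$
Considering the sum of the standardized variables gives
$$\mathbb P(\mathcal F_b\cap\mathcal F_{b'})\le Q\big(z\sqrt{2/(1+\theta)}\big)\le Q(z)e^{-(b'-b)/4}.$$
The second-moment inequality now yields
$$\mathbb P\Big(\bigcup_b\mathcal F_b\Big)\ge\frac{(JQ(z))^2}{9JQ(z)}\ge ce^{-h^2/2}.$$

Assemble $\lfloor K/(3\varphi)\rfloor\ge K/(6\varphi)$ such pieces in orthogonal subspaces. Give each one-entry piece its own orthogonal column of norm $2$. For small $\tau$, the weighted run finishes each piece before starting the next. The contribution of later pieces to $\bar r_l/\bar c_l$ vanishes as $\tau\downarrow0$, so the constraints of different pieces become independent. Letting $\tau\downarrow0$ and then $\varepsilon\downarrow0$ in Lemma 3 gives
$$P_\varphi\le\big(1-ce^{-h^2/2}\big)^{NK/(6\varphi)}\le e^{-c\mathcal E/6}.\qquad∎$$

### 3.6. Proofs of the corollaries

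*Corollary 1.* Order any disjoint family by decreasing ratio. Then $\rho(S_b)\le\Theta/(2\ln(bN))$. If $\lambda^2\ge(1+\delta)\Theta$ and $\epsilon=\delta/16$, then $(1-\epsilon)^4\lambda^2\ge(1+\delta/2)\Theta$. Hence
$$\Pi\big((1-\epsilon)^2\lambda\big)\le\sum_{b\ge1}(bN)^{-1-\delta/2}.$$
If $\lambda^2\le(1-\delta)\Theta$, a family attaining $\Theta$ gives
$$N\Pi(\lambda)\ge2JN\,Q\big(\sqrt{2(1-\delta)\ln(JN)}\big)\ge c_\delta N^{\delta/2}.$$
Theorem 1 proves both assertions.

The lower bound in (4) is the case $J=1$. For the upper bound, use $\min_b\rho(S_b)\le\min\{\Phi,K/J\}$ and the fact that $\ln(JN)/J$ decreases for real $J\ge1$. ∎

*Corollary 2.* Part 1 follows from (4) with $\Phi=K$.

For part 2, every subvector is $\alpha$-strongly-decaying. Expanding the square and summing geometric series gives $\|x_S\|_1^2\le(1+\frac2{\alpha-1})\|x_S\|_2^2$, which also follows from [1, Lemma 1]. Together with $J\le K$, this proves the upper bound. A geometric signal contains $\lfloor K/\ell\rfloor$ disjoint runs of length $\ell$, each with ratio $\frac{(\alpha+1)(\alpha^\ell-1)}{(\alpha-1)(\alpha^\ell+1)}$. Taking $\ell=\lceil\ln K\rceil$ gives the matching lower bound.

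For part 3, the functions $t\mapsto(2ut-u^2t^2)_+$ have total variation $2$ for every $u>0$. By the Glivenko–Cantelli theorem, their empirical means converge uniformly in $u$. Now apply (8) and (4). ∎

*Corollary 3.* By [11, Theorem II.13], $\sqrt m\,\sigma_{\min}(A_\Omega)\ge\sqrt m-\sqrt K-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt{2\ln(2/\zeta)}$ and $\lambda=\sqrt m-\sqrt K-t$, and condition on such an $A_\Omega$.

By (6) and (7), the conditional failure probability is at most $2Ne^{-\lambda^2/(2K)}$. By Theorem 4 with $\varphi=\Phi$, it is also at most $C\mathcal E$. Under the hypothesis, one of these is at most $\zeta/2$. ∎

## 4. Conclusions

When only the smallest singular value of the active columns is prescribed, the $\ell_1/\ell_2$ ratios of Wen and Yu determine the recovery threshold of OMP for every signal. Over all sparse signals, the worst-case recovery probability is given exactly by a Gaussian random walk. Over signals with ratios at most $\varphi$, in the range of Theorem 4, the worst-case failure probability has order $\min\{1,(NK/\varphi)e^{-\eta^2m/(2\varphi)}\}$. For an individual non-flat signal we have determined the threshold, but not the exact finite-sample value of $P_*(x)$.
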